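# Arbiter: Tight Label Complexity of Strategy Selection in Certifiable LLM Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does an evaluator lose by not knowing which surrogate and which sampling rule suit its pool? Celeus (Zhou et al., 2026) gives anytime-valid confidence intervals (CIs) for any such strategy, but leaves the choice of strategy open. We determine the minimax label cost of this choice up to universal constants. The formula holds for every library size, training budget, loss alphabet, signal variance, width $\epsilon\le1/10$ and level $\alpha\le1/20$. Its lower bound applies to every valid procedure.

For $K$ fixed strategies, the slowdown is at most of order $1+\sqrt{\log K/\log(1/\alpha)}$, and we identify the further saving that active sampling allows. History-dependent strategies behave differently. Suppose one of them needs about $1/\epsilon$ labels under 0–1 loss. The optimal slowdown is then of order $\min\{K,(\epsilon\log(1/\epsilon))^{-1/2}\}$. Running every strategy is therefore optimal for small libraries, yet exponentially large libraries cost only about $\epsilon^{-3/2}$ labels. With black-box access to the strategies, reaching this ceiling requires exponentially many calls. For libraries of arbitrary valid procedures, the ceiling fails.

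## 1 Introduction

A certifiable evaluation reveals losses from a fixed pool until an anytime-valid CI for their mean is narrow enough. Celeus [1] shortens this process in two ways. A surrogate predicts the unread losses, and an acquisition rule directs labels toward the likely prediction errors. Coverage holds for any choice of these ingredients, but the saving depends on choosing well.

Zhou et al. compare three choices for each loss family and list principled selection as an open problem [1, App. A.3]. Their framework also permits acquisition rules that depend on the labels already seen. A realistic library may therefore contain many judges, prompts and uncertainty scores, some fixed and some trained during evaluation. We ask how close any procedure can come to the best member, counting every label spent on selection.

**Key Idea.** The evaluator need not identify the best strategy. It needs only some signal of small variance, and each label spent on finding one makes all later labels more useful. Balancing the two phases gives a square root of the library's log-size. A trained strategy can be replaced by the list of all its possible outputs, which trades labels for log-size. We show that no method improves on the better of this replacement and training every strategy.

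**Technical Contributions.**

1. We give Arbiter, which combines any fixed library into one surrogate and one proposal, without knowing the best variance (Thm. 1).
2. We prove matching lower bounds for fixed and trained strategies (Thm. 2).
3. We prove a geometric-mean law for the actual stopping times of Celeus configurations (Thm. 3).
4. We show two limits of that law (Thm. 4).

Table 1 lists special cases. The paper is theoretical and reports no experiments.

**Table 1.** Optimal slowdown, up to constants, from Thm. 2. Here $L=\log(1/\alpha)$ and $V$ bounds the variance of the best strategy. In each row, an evaluator told which strategy to use needs $\Theta(L/\epsilon)$ labels.

| Library | Regime | Slowdown |
|---|---|---|
| Fixed | $V=\epsilon\le1/\kappa$, where $\kappa=(\log K)/L\ge e$ | $\sqrt{\kappa/\log\kappa}$ |
| Fixed | $V\le\epsilon^2$, $K=\epsilon^{-b}$, $\epsilon\to0$ | $1+\sqrt{b/L}$ |
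| Trained on $L/\epsilon$ labels, 0–1 loss | $V=\epsilon$, $K\le2^{L/\epsilon}$ | $\min\{K,(\epsilon\log(1/\epsilon))^{-1/2}\}$ |
| Trained on $L/\epsilon$ labels, real loss | $V=\epsilon$ | $\min\{K,1/\epsilon\}$ |

## 2 Strategy Selection: Setup and Overview

A pool is a vector $\ell\in\mathcal A^N$, where $\{0,1\}\subseteq\mathcal A\subseteq[0,1]$ and $A=|\mathcal A|$ may be infinite. Write $\langle f\rangle=N^{-1}\sum_jf(j)$. The target is $R_N=\langle\ell\rangle$. Population intervals follow from the Hoeffding correction in [1].

Throughout, $0<\alpha\le1/20$, $0<\epsilon\le1/10$, and

$$L=\log(1/\alpha),\qquad n_0=L/\epsilon^2 .$$

Uniform sampling without a surrogate needs $O(n_0)$ labels. All constants hidden by $O$, $\lesssim$ and $\asymp$ are universal.

A *certifier* reads losses adaptively and reports sets. It is *valid* if, on every pool, the probability that any reported set misses $R_N$ is at most $\alpha$. Its *cost* is the number of distinct losses read when it first reports a set of width at most $\epsilon$.

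A *pair* $(g,a)$ consists of a surrogate $g\in[0,1]^N$ and an acquisition density $a\ge0$ with $\langle a\rangle=1$. Given the unread set $J$, Celeus draws $i$ from a proposal $q_t$ on $J$ and forms

$$\hat S_t=\frac1N\Big(\sum_{j\notin J}\ell(j)+\sum_{j\in J}g(j)\Big)+\frac{\ell(i)-g(i)}{Nq_t(i)}.\tag{1}$$

By [1, Thm. 3], this signal has conditional mean $R_N$ and conditional variance

$$\sum_{j\in J}\frac{(\ell(j)-g(j))^2}{N^2q_t(j)}-\Big(\frac1N\sum_{j\in J}(\ell(j)-g(j))\Big)^2.\tag{2}$$

We therefore measure a pair by

$$M(g,a)=\langle(\ell-g)^2/a\rangle,\qquad \operatorname{Var}(g,a)=M(g,a)-\langle\ell-g\rangle^2,$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. The *uniform pair* is $g\equiv0$, $a\equiv1$.

**Definition 1.** An *$m$-label strategy* is a randomized algorithm that reads at most $m$ losses and outputs a pair. For $V>0$, it is *$V$-good* on a pool if its output has variance at most $V$ with probability at least $1-\alpha/2$.

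The strategies compared in [1] have $m=0$. A history-dependent rule frozen after $m$ rounds is an $m$-label strategy.

**Definition 2.** The minimax cost $n^\star$ is the least $n$ with the following property. For every $N$ and every library of $K$ $m$-label strategies, there is a valid certifier whose cost is at most $n$, with probability at least $1-\alpha$, on every pool where some member is $V$-good.

The certifier knows the library but not which member is good. It must remain valid when none is.

Our rates use one function of a log-size $H\ge0$. With $u=\sqrt{H/n_0}$, put

$$\Lambda(u)=\log\Big(e+\frac{u}{V+u^2}\Big),\qquad \Psi(H)=n_0\min\Big\{1,\;V+\epsilon+\frac{u}{\sqrt{\Lambda(u)}}\Big\},\tag{3}$$

and let $\Psi(\infty)=n_0$. The term $V$ pays for variance, and $\epsilon$ pays for validity on all pools. The last term pays for selection and amounts to $\epsilon^{-1}\sqrt{LH/\Lambda(u)}$ labels.

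## 3 The Arbiter Selection Method

The input is a list of at most $e^H$ pairs $(g_k,a_k)$. Set $s=\log(24/\alpha)$. Selection samples with replacement, and repeated labels are free.

**Learning a pair.** The routine $\mathrm{Learn}(v,\lambda,n)$ takes a target variance $v$, a learning rate $\lambda\ge1$ and a number of rounds $n$. Put $\Gamma=e^\lambda$ and start with uniform weights $\pi_k$. In each round, compute the following functions on the pool:

$$h=1+\sum_k\pi_ka_k,\quad b_k=1+\frac{a_k}{h},\quad g=\frac{\sum_k\pi_kg_k/b_k}{\sum_k\pi_k/b_k},\quad D=\sum_k\pi_k\frac{(g_k-g)^2}{b_kh^2}.$$

The round's pair is $(g,h/2)$, with proposal $q=h/(2N)$. Its disputed set is $\mathcal D=\{j:D(j)>\Gamma^{-3}\}$.

If $q(\mathcal D)>v$, the round is a *dispute round* and draws from $q(\cdot\mid\mathcal D)$. Otherwise it is *regular* and draws from $q$. At the drawn item, compute

$$x=\frac{(\ell-g)^2}{h^2},\qquad x_k=\frac{(\ell-g_k)^2}{b_kh^2},\qquad y_k=\min\{1,\Gamma^2x_k\}.$$

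Multiply each $\pi_k$ by $e^{-\lambda y_k}$ and renormalize.

The routine *accepts* if at least $n/2$ rounds were regular and their values of $x$ sum to at most $67nv$. It then returns the average of the pairs from the regular rounds. This average has $a\ge1/2$.

A large $\lambda$ is what produces the factor $\Lambda$ in (3). Only a small weight of strategies can assign a given item much more than its average density. A large residual at an undisputed item therefore penalizes almost the whole library.

**Adapting to the best variance.** For a width $\delta\in(0,1)$, the routine $\mathrm{Select}(\delta)$ sets $u_\delta=\delta\sqrt{H/L}$ and tries $v=\delta,2\delta,4\delta,\ldots$ in turn. If $v\ge1$, it returns the uniform pair. Otherwise it runs Learn afresh with

$$n=\lceil2sv/\delta^2\rceil,\qquad\lambda=\max\{1,u_\delta^2/v^2\},$$

and stops at the first acceptance. Along with the pair, it returns $B=1088v$.

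**Certification.** Given a pair with $a\ge1/2$, a bound $B\ge\delta$ and a level $\alpha'$, the routine Certify samples without replacement with $q_t\propto a$. It uses the hedged capital of [1, 2] with the constant bet $\eta=\delta/(16B)$:

$$\mathcal K_t(\theta)=\tfrac12\prod_{i\le t}\big(1+\eta(\hat S_i-\theta)\big)+\tfrac12\prod_{i\le t}\big(1-\eta(\hat S_i-\theta)\big).$$

It discards a candidate $\theta\in[0,1]$ once $\mathcal K_t(\theta)\ge1/\alpha'$, and stops at width $\delta$. If the pool is exhausted, it reports $\{R_N\}$.

**Recentering.** Learn controls $M$, whereas the benchmark is $\operatorname{Var}$. To *recenter at $\hat R$*, replace each $g_k$ by $g_k+(\hat R-\langle g_k\rangle)a_k$, clipped to $[0,1]$. Clipping only reduces residuals, so expanding the square shows that the new pair has

$$M\le\operatorname{Var}(g_k,a_k)+(\hat R-R_N)^2.\tag{4}$$

**Algorithm 1: Overall procedure of Arbiter.** Let $u=\sqrt{H/n_0}$ and $\delta=\max\{u,\epsilon\}$. If $u\ge1$, run Certify on the uniform pair with $B=1$, width $\epsilon$ and level $\alpha$. Otherwise:

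1. Let $\hat R$ be the mean of $\lceil s/\delta\rceil$ uniform draws.
2. Recenter the original list at $\hat R$. Run $\mathrm{Select}(\delta)$, then Certify at width $\delta$ and level $e^{-s}$. Replace $\hat R$ by the resulting midpoint.
3. Recenter the original list at $\hat R$. Run $\mathrm{Select}(\epsilon)$, then Certify at width $\epsilon$ and level $\alpha$.

Only the last run of Certify reports sets.

## 4 Theoretical Analysis

All proofs appear in App. B.

**Fixed pairs.** Arbiter needs neither the value of $V$ nor a probability floor on its inputs.

**Theorem 1.** Arbiter is valid. If some input pair has variance at most $V$, its cost is $O(\Psi(H))$ with probability at least $1-\alpha/2$.

**The minimax cost.** Trained strategies can be handled in two ways. One can train all $K$ of them, or list every pair they could output. The better option is always optimal.

**Theorem 2.** For all $K\ge1$, $m\ge0$, $2\le A\le\infty$ and $V>0$, with $0\cdot\infty=0$,

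$$n^\star\asymp\min\big\{Km+\Psi(\log K),\ \ \Psi(m\log A+\log K)\big\}.$$

The lower bound holds for deterministic strategies whose pairs satisfy $a\ge1/2$.

In particular, selecting among fixed strategies costs only a constant factor whenever $\log K\lesssim L(1+V/\epsilon)^2$. For trained strategies, the slowdown can be linear in $K$.

**Competing with actual stopping times.** Variance need not appear in the benchmark. A *configuration* chooses, from the history, a surrogate, a positive proposal on the unread items, and bets $\eta_t(\theta)$. We require each factor $1+\eta_t(\theta)(\hat S_t-\theta)$ to lie in $[0,3]$. The configuration discards $\theta$ when the product of these factors reaches $1/\alpha$.

This class contains Celeus with its default clipping constant $1/2$. Indeed, a convex combination of two such products is one product whose bet is the capital-weighted average of the two bets.

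**Theorem 3.** Let losses be binary, let $L/\epsilon\le n\le n_0$, and let $K\le2^n$. For any $K$ configurations there is a valid certifier with the following property. Whenever some configuration has cost at most $n$ with probability at least $1/2$, the certifier has cost

$$O\left(\sqrt{\frac{n\,n_0}{\log(e\,n_0/n)}}\right)$$

with probability at least $1-\alpha$. This order is optimal if $K\ge\sqrt{n_0/n}$ and $n\ge CL/\epsilon$ for a universal $C$. It remains optimal when all configurations use the zero surrogate.

Thus, on a logarithmic scale, an evaluator can always keep half of the best configuration's saving, and in general no more.

**Limits of the geometric-mean law.** The upper bound simulates strategies on invented labels. A *call* supplies a strategy with arbitrary answers to its queries and returns its pair.

**Theorem 4.** Let losses be binary.

**(a)** Suppose the certifier in Definition 2 sees the library only through at most $2^{m/2}/50$ calls. Then its worst-case cost is $\Omega(\min\{Km,n_0\})$ for every $V>0$.

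**(b)** For every $K$, there are $K$ valid certifiers and a family of pools such that, on each pool, one of these certifiers surely has cost $O(L/\epsilon)$. Any valid certifier whose cost is at most $n$ with probability $1-\alpha$ throughout the family has $n\gtrsim\min\{KL/\epsilon,n_0\}$.

Part (b) allows full knowledge of the library and unlimited computation. The geometric-mean law therefore depends on the form of the signal (1).

## 5 Conclusion

Strategy selection for certifiable evaluation has a single minimax rate, attained by Arbiter together with training or enumeration. Fixed strategies are cheap to compare. History-dependent strategies can cost as much as training them all, until the geometric-mean ceiling is reached. A natural next question is which structured families of learners allow that ceiling to be reached efficiently.

## A Additional discussions

### A.1 Related work

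**Sequential evaluation of a fixed pool.** Shekhar et al. [3] combine weighted sampling without replacement, control variates and betting. Hsu and Shekhar [4] design queries for evidence growth. Wu et al. [5] update both the surrogate and the proposal online, which motivates our trained strategies. Zhou, Xie and Liu [6] derive the growth-optimal design for a given judge and prove optimality as $\alpha\to0$ among tests on its corrected signal. We know of no minimax bound in this literature for choosing from a library.

**Choosing a Monte Carlo estimator.** Neufeld et al. [9] treat unbiased estimators as bandit arms. Here one label scores every fixed pair, which allows a much weaker dependence on $K$. Borsos et al. [10] learn mixtures of proposals online. He and Owen [11] optimize proposals and control variates by joint convexity, a property that we also use. Belomestny et al. [12] bound the excess variance of empirical selection. These works control variance or squared error, not the label cost over all valid certifiers.

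### A.2 Comparison with Closely Related Methods

For one fixed pair, the rate $L(V+\epsilon)/\epsilon^2$ and the use of pilot estimates follow Dagum et al. [7]. Without $\Lambda$, Thm. 1 is what the classical $(\log K)/n$ aggregation rate [13] would suggest. The additional factor, its optimality, and the results for trained strategies are the new parts.

Learn builds on exponential weights [14] and disagreement sampling [15]. A similar logarithmic denominator occurs in apple tasting [16]. The difficulty of comparing learners that need their own data is familiar from bandit model selection [17]. Enumerating the answers to an adaptive algorithm is a standard device in query complexity.

Our lower bounds use the usual two-point argument for means [8] and resilient linear maps [18]. Thm. 4(b) uses a hidden pairing as in Simon's problem [19].

## B Detailed Proofs

### B.1 Preliminaries

Let $\xi_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Over a fixed horizon, and for any $r>0$, each of

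$$\sum\xi_t\le2\sum\mu_t+r,\qquad\sum\mu_t\le2\sum\xi_t+2r\tag{5}$$

fails with probability at most $e^{-r}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{\xi_t}\le e^{2\mu_t}$ and $\mathbb Ee^{-\xi_t}\le e^{-\mu_t/2}$.

Differentiating (3) gives

$$\Lambda\ge1,\qquad|d\Lambda/d\log u|\le1.\tag{6}$$

Hence $\log(u/\sqrt{\Lambda(u)})$ has derivative in $[1/2,3/2]$ with respect to $\log u$. It follows that $\Psi$ is nondecreasing and $\Psi(4H)\le3\Psi(H)$.

### B.2 Proof of Theorem 1

**Lemma 1.** In a round of Learn, let $G=-\lambda^{-1}\log\sum_k\pi_ke^{-\lambda y_k}\ge0$. If the drawn item lies in $\mathcal D$, then $G\ge\Gamma^{-4}$. Otherwise $G\ge x/32$.

*Proof.* Evaluate all functions at the drawn item, and let $\mathbb E$ average over $k\sim\pi$. Put $z_k=(\ell-g_k)/h$, $z=(\ell-g)/h$ and $Y=\mathbb Ey_k$. Then $|z_k|\le1$, $b_k\ge1$ and $\mathbb Eb_k\le2$, so $\mathbb E(1/b_k)\ge1/2$. Moreover,

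$$z=\frac{\mathbb E(z_k/b_k)}{\mathbb E(1/b_k)},\qquad D=\mathbb E\frac{(z_k-z)^2}{b_k},\qquad\mathbb Ex_k=z^2\,\mathbb E(1/b_k)+D.$$

Since $e^{-\lambda y}\le1-y/2$ on $[0,1]$ and $y_k\ge x_k$,

$$G\ge\frac{Y}{2\lambda}\ge\frac{D}{2\lambda}.\tag{7}$$

As $2\lambda\le\Gamma$, this proves the first claim.

Now suppose $D\le\Gamma^{-3}$. From $\sqrt{x_k}\le\sqrt{y_k}/\Gamma+y_k$ we get

$$|z|\le2\,\mathbb E\sqrt{x_k}\le2\sqrt Y/\Gamma+2Y,\qquad\text{so}\qquad x\le8Y/\Gamma^2+8Y^2.$$

If $Y\le1/\lambda$, then $x\le16Y/\lambda\le32G$. If $Y>1/\lambda$ and $x\le16/\lambda^2$, then (7) again gives $x\le32G$.

It remains to treat $x>16/\lambda^2$, which forces $\lambda>4$. Every $k$ with $b_k\le\Gamma$ and $|z_k-z|\le|z|/2$ has $\Gamma^2x_k\ge\Gamma x/4\ge1$, so $y_k=1$. By Markov's inequality, the remaining indices have weight at most

$$\frac2\Gamma+\frac{4\Gamma D}{x}\le\frac2\Gamma+\frac{\lambda^2}{4\Gamma^2}\le\frac3\Gamma.$$

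Thus $\mathbb Ee^{-\lambda y_k}\le4/\Gamma$, and $G\ge1-(\log4)/\lambda>1/2\ge x/2$. ∎

**Lemma 2.** (i) The probability that Learn accepts and returns a pair with $M>1088v$ is at most $e^{-nv}$.

(ii) Suppose some input pair has $M\le W$, and

$$\Gamma^7\le\frac{v}{W+v^2},\qquad\frac H\lambda+s\le nv.\tag{8}$$

Then Learn accepts with probability at least $1-2e^{-s}$.

*Proof.* (i) In a regular round, the conditional mean of $x$ is $M(g,h/2)/4$. Apply the second bound of (5) with $r=nv$. On acceptance, the regular rounds then have average $M$ at most $4\cdot136nv/(n/2)=1088v$. The function $(g,a)\mapsto(\ell-g)^2/a$ is jointly convex, so the averaged pair obeys the same bound.

(ii) Let $k$ be the assumed pair. Condition (8) gives $W\le v\Gamma^{-7}$ and $v\le\Gamma^{-7}$. Under $q$, the mean of $x_k$ is

$$\tfrac12\big\langle(\ell-g_k)^2/(h+a_k)\big\rangle\le W/2.$$

So $y_k$ has conditional mean at most $v\Gamma^{-5}/2$ in a regular round, and at most $\Gamma^{-5}/2$ in a dispute round.

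Let $n_d$ count the dispute rounds. By (5), two bounds hold together with probability at least $1-2e^{-s}$. First,

$$\sum_ty_{t,k}\le(nv+n_d)\Gamma^{-5}+s.$$

Second, at most $2nv+s\le3nv$ regular rounds draw a disputed item.

Comparing the total unnormalized weight with the weight of $k$ gives $\sum_tG_t\le H/\lambda+\sum_ty_{t,k}$. Let $X$ be the sum of $x$ over the regular rounds that draw an undisputed item. By Lemma 1 and $\Gamma^{-5}\le\Gamma^{-4}/2$,

$$\frac X{32}+\frac{n_d}{2\Gamma^4}\le\frac H\lambda+s+nv\le2nv.$$

Hence $n_d\le4nv\Gamma^4\le4n\Gamma^{-3}<n/2$. The sum of $x$ over all regular rounds is at most $64nv+3nv$. ∎

**Lemma 3.** Suppose some input pair has $M\le W$, where $W>0$. Put

$$\Lambda'=\log\Big(e+\frac{u_\delta}{W+u_\delta^2}\Big),\qquad\psi=W+\delta+\frac{u_\delta}{\sqrt{\Lambda'}}.$$

With probability at least $1-3e^{-s}$, $\mathrm{Select}(\delta)$ returns a pair with $M\le B\lesssim\min\{1,\psi\}$ after $O(sB/\delta^2)$ labels.

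*Proof.* At $v=2^i\delta$ we have $nv\ge2\cdot4^is$. By Lemma 2(i), a false acceptance has total probability at most $e^{-s}$. The label counts grow geometrically, and the final $v$ is below 2. The second condition of (8) always holds, because $H/\lambda\le Lv^2/\delta^2$ and $L\le s$.

Let $C_1=2e^7$, and take a value $v=2^i\delta$ in $[C_1\psi,2C_1\psi]$. If $v\ge1/C_1$, then $\psi\gtrsim1$ and there is nothing more to prove. Otherwise we verify the first condition of (8).

If $v\ge u_\delta$, then $\lambda=1$ and $W/v+v\le2/C_1=e^{-7}$.

If $v<u_\delta$, then $1<\lambda\le\Lambda'/C_1^2$, and

$$\frac v{W+v^2}\ge\frac{u_\delta}{\sqrt{\Lambda'}\,(W+u_\delta^2)}=\frac{e^{\Lambda'}-e}{\sqrt{\Lambda'}}\ge e^{\Lambda'/2}\ge e^{7\lambda}.$$

By Lemma 2(ii), Select continues past this $v$ with probability at most $2e^{-s}$. ∎

**Lemma 4.** Certify is valid at level $\alpha'$. If $M(g,a)\le B$ and $\alpha'\ge e^{-s}$, it reaches width $\delta$ within $\lceil192sB/\delta^2\rceil$ rounds with probability at least $1-2e^{-s}$.

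*Proof.* We have $q_t(j)\ge a(j)/N\ge1/(2N)$. Thus $\hat S_t\in[-2,3]$ and all factors are positive. Since $\mathcal K_t(R_N)$ is a martingale, Ville's inequality gives validity.

By (2), each conditional variance is at most $M(g,a)$. So $Z_t=\hat S_t-R_N+\delta/2$ has conditional mean $\delta/2$ and conditional second moment at most $2B$. Also $|\eta Z_t|\le1/4$. Using $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,

$$\mathbb E\big[(1+\eta Z_t)^{-1}\mid\text{past}\big]\le1-\frac{\eta\delta}2+4\eta^2B=1-\frac{\delta^2}{64B}.$$

After the stated number of rounds, Markov's inequality shows that $\prod_t(1+\eta Z_t)<2/\alpha'$ has probability at most $(2/\alpha')e^{-3s}\le e^{-s}$. Outside this event, monotonicity discards every $\theta\le R_N-\delta/2$. The other side is symmetric. ∎

*Proof of Theorem 1.* Validity follows from Lemma 4, conditionally on everything before the last run of Certify. If $u\ge1$, the cost is $O(n_0)=O(\Psi(H))$. Assume $u<1$.

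By Hoeffding's inequality, Step 1 gives $(\hat R-R_N)^2\le\delta$ except with probability $e^{-s}$. By (4), Lemma 3 applies in Step 2 with $W=V+\delta$. Since $u_\delta=\delta u/\epsilon$ and $\delta\ge\max\{u,\epsilon\}$, the first two steps cost

$$O\Big(\frac s{\delta^2}\min\{1,V+2\delta+\delta u/\epsilon\}\Big)=O\big(n_0\min\{1,V+\epsilon\}\big).$$

Step 3 then has $W=V+\delta^2$ and width $\epsilon$. If $u\le\epsilon$, its value of $\psi$ is at most $V+3\epsilon$. If $u>\epsilon$, then $W=V+u^2$, so $\Lambda'\ge\Lambda(u)-\log2\gtrsim\Lambda(u)$. Also $u^2\lesssim u/\sqrt{\Lambda(u)}$, because $\Lambda(u)\le\log(e+1/u)$. In both cases, Step 3 costs $O(\Psi(H))$.

The failure probabilities, including miscoverage in Step 2, sum to at most $12e^{-s}=\alpha/2$. ∎

### B.3 Proof of Theorem 2

**Upper bound.** Running every strategy and applying Thm. 1 costs $Km+O(\Psi(\log K))$.

Alternatively, draw and fix each strategy's random seed. Run it on all $A^m$ answer sequences, which requires no labels. The resulting list has at most $KA^m$ pairs and includes the pairs that the true answers would produce. Thm. 1 now gives cost $O(\Psi(m\log A+\log K))$. If $m\log A=\infty$, use uniform sampling instead.

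In both methods, the good strategy and Arbiter each fail with probability at most $\alpha/2$.

**Two lemmas for the lower bound.** For $\epsilon\le v\le1/10$, let $N_v=\lceil100n_0v\rceil$ and $d=\lfloor6vN_v\rfloor$. Then $vN_v\le d\le601n_0v^2$. Call $w\in\{0,1\}^{N_v}$ *sparse* if it has at most $d$ ones.

**Lemma 5.** Suppose an algorithm reads at most $n$ entries and, on every sparse $w$, estimates $\langle w\rangle$ with error below $\epsilon$ with probability at least $1-2.3\alpha$. Then $n\ge n_0v/140$.

*Proof.* Draw the entries independently with mean $p$, where $p=v$ or $p=v+4\epsilon$. In both cases $\epsilon\le p\le5v\le1/2$. By the Chernoff bound, $|\langle w\rangle-p|>\epsilon$ has probability at most $2e^{-N_v\epsilon^2/(15v)}\le0.1\alpha$. Outside this event, $w$ is sparse.

Thresholding the estimate at $v+2\epsilon$ therefore identifies $p$ with each error probability at most $2.4\alpha$. The relative entropy between the two transcript laws is at most $32n\epsilon^2/v$. The Bretagnolle–Huber inequality says that the two errors sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $32n\epsilon^2/v\ge L-\log9.6\ge0.24L$. ∎

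**Lemma 6.** There is a universal $c\in(0,1/10]$ with the following property. Let $u=\sqrt{H/n_0}$ and $v=c\min\{1,u/\sqrt{\Lambda(u)}\}$, and suppose $v\ge\epsilon$. Then there is a list of at most $e^H$ pairs with $a\ge1/2$ such that every sparse $w$ has a pair with $M\le V/2$. If $u^2\le V$, all these pairs have $g\equiv0$.

*Proof.* Let $r=\lceil48v/V\rceil$. If $rd>N_v$, list every sparse vector as a surrogate, with $a\equiv1$. This takes at most $(eN_v/d)^d$ pairs.

If $rd\le N_v$, partition the indices into $rd$ nonempty cells of size at most $2N_v/(rd)$. For each union $U$ of $d$ cells, list

$$g\equiv0,\qquad a=\frac12+\frac{N_v}{2|U|}\mathbf 1_U.$$

This takes at most $(er)^d$ pairs. Every sparse $w$ is supported in some $U$. There $a\ge r/4$, so $M\le24v/r\le V/2$.

In either case the log-size is at most

$$d\log\big(e\min\{r,1/v\}\big)\le Cn_0v^2\Lambda(v)$$

for a universal $C$, since $v/(V+v^2)\ge\frac12\min\{v/V,1/v\}$. Put $\rho=v/u\le c/\sqrt{\Lambda(u)}$. By (6), the bound is at most

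$$CH\rho^2\big(\Lambda(u)+\log(1/\rho)\big)\le CH(c^2+c)\le H$$

for small $c$. Finally, if $u^2\le V$, then $rd/N_v\le288v^2/V+6v\le288c^2+6c\le1$, so the second construction applies. ∎

Now take a certifier that meets Definition 2 with budget $n$, and stop it after $n$ labels. Say that it *fails* if it has reported no set of width at most $\epsilon$, or if the first such set misses $R_N$. On a pool with a good strategy, it fails with probability at most $2\alpha$. Otherwise the midpoint of that set is within $\epsilon/2$ of $R_N$.

**Step 1: Fixed strategies.** We show that $n\gtrsim\Psi(\log K)$, one term at a time.

Let the library consist of copies of the uniform pair. On the zero pool, the certifier reports a subset of $[0,\epsilon]$ with probability at least $0.9$. On a pool of independent Bernoulli$(2\epsilon)$ losses, it therefore does so with probability at least $0.9(1-2\epsilon)^n$. As $N\to\infty$, that pool has $R_N>\epsilon$ with probability tending to one. Validity gives $0.9(1-2\epsilon)^n\le\alpha$, so $n\gtrsim n_0\epsilon$.

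Next take $v=\min\{V/12,1/10\}$. If $v\ge\epsilon$, the uniform pair is good on every sparse pool, and Lemma 5 gives $n\gtrsim n_0v$.

Finally take $v$ from Lemma 6 with $H=\log K$. If $v\ge\epsilon$, that list and Lemma 5 give $n\gtrsim n_0v$.

In each of the last two cases, a value $v<\epsilon$ is already covered by the first bound.

**Step 2: Trained strategies.** For $m\ge1$, we show that $n\gtrsim\min\{Km,\Psi(m\log A)\}$. If $A=\infty$, restrict to a sufficiently large finite alphabet. Take $v$ and the list from Lemma 6 with $H=\frac14m\log A$. By Step 1, we may assume $v\ge\epsilon$.

We hide an index into this list inside $m$ losses. By the Gilbert–Varshamov bound, there is a binary linear code of length $m$, dimension $m'\ge m/2$ and distance greater than $m/10$. Its generator matrix defines a surjection $F:\mathbb F_2^m\to\mathbb F_2^{m'}$. In a uniform preimage of any fixed value, any set of at most $m/10$ coordinates is uniform. This holds because no nonzero combination of the rows of $F$ is supported on that set.

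Identify $2^{\lfloor\log_2A\rfloor}$ loss values with bit strings. A *key* is a sequence of $m$ such values, decoded by applying $F$ in each bit position. There are at least $e^H$ decoded values, so they can index the list.

Given a sparse $w$, form a pool from $T$ copies of $w$ and $K$ keys. Strategy $k$ reads key $k$ and outputs the indexed pair on each copy. On key items it uses $g=0$ and $a=1$.

In the *real* experiment, draw $k^*$ uniformly. Let key $k^*$ be a uniform encoding of a pair that has $M\le V/2$ on $w$, and let the other keys be uniform. Choose $T$ so large that $Km/N<\min\{V,\epsilon\}/2$. Then strategy $k^*$ is good and $|R_N-\langle w\rangle|<\epsilon/2$.

In the *ideal* experiment, all keys are uniform. Suppose $n\le Km/100$. In any transcript, at most $K/10$ keys have more than $m/10$ entries read. If $k^*$ is any other key, the transcript has the same probability as in the ideal experiment. Hence every set $E$ of transcripts satisfies

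$$\mathbb P_{\rm real}(E)\ge0.9\,\mathbb P_{\rm ideal}(E).\tag{9}$$

So in the ideal experiment, the midpoint estimates $\langle w\rangle$ with error below $\epsilon$, except with probability $2\alpha/0.9\le2.3\alpha$. This experiment can be simulated with $n$ queries to $w$. Lemma 5 gives $n\gtrsim n_0v$. Together with Step 1 and $\Psi(4H)\le3\Psi(H)$, this proves the claim.

**Step 3: Combining the bounds.** By App. B.1, the expression in Thm. 2 is at most

$$3\Psi(\log K)+3\min\{Km,\Psi(m\log A)\}.$$

Steps 1 and 2 bound both terms by $O(n^\star)$. ∎

### B.4 Proof of Theorem 3

If $N\le n$, read the whole pool. Otherwise set $V=40n/n_0$.

**Step 1: A fast configuration visits a good pair.** Fix the pool and a configuration whose cost is at most $n$ with probability at least $1/2$. Choose $\theta\in[0,1]$ with $|\theta-R_N|=2\epsilon$. The configuration is valid, so it discards $\theta$ by round $n$ with probability at least $1/2-\alpha\ge0.45$.

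For $y\in[-1,2]$,

$$\sqrt{1+y}=1+\frac y2-\frac{y^2}{2(1+\sqrt{1+y})^2}\le1+\frac y2-\frac{y^2}{16}.$$

In a round whose conditional variance exceeds $V$, this gives

$$\mathbb E\Big[\sqrt{1+\eta_t(\hat S_t-\theta)}\,\Big|\,\text{past}\Big]\le1+|\eta_t|\epsilon-\frac{\eta_t^2V}{16}\le e^{4\epsilon^2/V}.$$

Let $\sigma$ be the first round with conditional variance at most $V$. For the fixed pool, $\sigma$ is predictable. The square root of the capital, multiplied by $e^{-4\epsilon^2t/V}$ and stopped at $\sigma-1$, is a supermartingale. By Ville's inequality, $\theta$ is discarded by round $\min\{n,\sigma-1\}$ with probability at most

$$\sqrt\alpha\,e^{4n\epsilon^2/V}=\alpha^{0.4}<0.302.$$

Hence $\mathbb P(\sigma\le n)>1/7$.

**Step 2: Enumeration.** For each configuration, draw $\lceil7\log(2/\alpha)\rceil$ independent seeds. Under each seed, enumerate all answer sequences of length less than $n$.

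Each history defines a pair. On read items, let $g$ equal the supplied answers and let $a=0$. On unread items, use the current surrogate and $a=Nq_t$. Along the true history, the variance of this pair equals (2).

With probability at least $1-\alpha/2$, the list therefore contains a pair of variance at most $V$. Its log-size is $O(n)$. Take $H\asymp n$ in (3), so that $u^2\asymp V\asymp n/n_0$ and $\Lambda(u)\asymp\log(en_0/n)$. Thm. 1 gives the stated bound, which dominates the remaining terms $n_0(V+\epsilon)\lesssim n$.

**Step 3: Optimality.** Use the construction of App. B.3, Step 2, with $A=2$, $m=\lfloor c'n\rfloor$ and $V=m/n_0$. Here $c'$ is a small constant, and $C$ is large enough that $V\ge\epsilon$. Since $u^2\le V$, all surrogates are zero.

Configuration $k$ first bets nothing. It puts half its probability on the next unread entry of key $k$ and spreads the rest uniformly. By Markov's inequality, it finishes the key within $8m$ rounds with probability at least $3/4$. It then runs Certify on the decoded pair with $B=V$. The proof of Lemma 4 is unaffected by the items already read.

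Configuration $k^*$ thus has cost $O(m)\le n$ with probability at least $1/2$. The lower bounds of App. B.3 give order $\min\{Km,\Psi(m\log2)\}$. When $K\ge\sqrt{n_0/n}$, this is the stated order. ∎

### B.5 Proof of Theorem 4

**(a)** Take $v=1/10$. Use $T$ copies of a sparse $w$ and $K$ uniform keys of $m$ bits, with $T$ large. Draw $k^*$ uniformly. Strategy $k$ queries key $k$. Every strategy returns the uniform pair, with one exception: when given its true key, strategy $k^*$ returns the exact loss vector as its surrogate.

In the ideal experiment, every call returns the uniform pair. Suppose $n\le Km/50$. Then at most $K/25$ keys have more than half their bits read. Given an ideal transcript, $k^*$ and the unread key bits are uniform. So no call supplies the true key to strategy $k^*$ with conditional probability at least $\frac{24}{25}\cdot\frac{49}{50}>0.9$.

On this event the two experiments coincide, so (9) holds. Lemma 5 now gives $n\gtrsim n_0$.

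**(b)** Let $m=\lceil10L/\epsilon\rceil$, so that $m\ge300$ and $n_0\le m^2$. The pool has keys $e_1,\ldots,e_K\in\mathbb F_2^m$ and a bulk indexed by $[T]\times\mathbb F_2^{m+1}$. Take $T$ large, so that in particular $Km/N\le\epsilon/4$. Key $k$ matches the bulk item $(i,y)$ with $(i,y+(1,e_k))$.

Certifier $k$ reads its key and both ends of $\lceil2L/\epsilon\rceil$ independent random edges of this matching. If every edge has opposite losses, it reports $[1/2-\epsilon/2,1/2+\epsilon/2]$. Otherwise it reads the whole pool. If the interval misses $R_N$, more than an $\epsilon/2$ fraction of the edges have equal losses. The check then passes with probability at most $\alpha$, so the certifier is valid.

The family consists of the pools in which some matching has opposite losses on every edge. In the real experiment, the keys and $k^*$ are uniform, and the bulk is uniform subject to this condition for $k^*$. In the ideal experiment, all losses are independent fair bits.

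Suppose $n\le\min\{Km/50,n_0\}$. Given an ideal transcript, no two read bulk items are matched by a uniformly chosen key with probability at least

$$\tfrac{24}{25}\big(1-m^42^{-m/2}\big)>0.9.$$

On this event the real and ideal likelihoods agree, so (9) holds. On fair bits, the certifier therefore reports a subset of $[0,1/2+2\epsilon]$ within $n$ labels with probability at least $1-2.3\alpha\ge0.88$.

On independent Bernoulli$(1/2+3\epsilon)$ losses, validity bounds this probability by $\alpha+o(1)$ as $T\to\infty$. By data processing, the relative entropy between the transcripts is at least $0.88L-\log2-o(1)\gtrsim L$. Each label contributes $O(\epsilon^2)$, so $n\gtrsim n_0$. ∎

## C Limitations and discussion

The constants are large and were not optimized, so the results do not predict which of a few strategies wins on a given benchmark. Arbiter is valid at all times, but its efficiency is tuned to a width chosen in advance. Its constant bets replace the decaying schedule in [1].

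The lower bounds are worst-case over libraries and pool sizes. Those for trained strategies use deliberately unstable rules, whose output depends on a particular set of labels. Stable learners may be much cheaper to compare.

For $K$ fixed pairs, each round of Learn takes $O(NK)$ arithmetic operations. For trained strategies, the enumeration is exponential in $m$. Thm. 4(a) shows that this cannot be avoided with black-box access alone.
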